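# The Exact Rate of the Random Greedy Fast Block Kaczmarz Method on Orthogonal Systems and Its Dimension-Free Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Greedy Fast Block Kaczmarz (RGFBK) method samples $\alpha$ of $m$ equations, keeps the $\beta$ with the largest residuals, and takes a step with relaxation parameter $\gamma$. We ask how fast it converges when its stochastic greedy condition number takes the ideal value one. For orthonormal rows we prove that the mean-square rate is exactly
$$\max\Big\{1-\frac{\alpha}{m}\gamma(2-\gamma),\ |1-\gamma|^{2\beta/m}\Big\}.$$
Thus the speed is limited either by the sample size or by the block size, and there is an explicit block size beyond which nothing is gained. The formula is stable for nonlinear systems with nearly orthonormal Jacobian rows, with constants independent of the dimension. As a consequence, on systems whose Gram matrix is within $\varepsilon$ of the identity, the sampling Kaczmarz–Motzkin method with $\alpha=\varepsilon^{-o(1)}$ samples has worst-case speed asymptotically $\min\{\alpha,2\log(1/\varepsilon)\}$ times that of randomized Kaczmarz.

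**Keywords:** Nonlinear Kaczmarz method, random and greedy selection, exact convergence rate, balanced allocation.

## 1. Introduction

Consider a system of equations
$$F(x)=0,\qquad F:\Omega\subset\mathbb R^n\to\mathbb R^m, \tag{1}$$
with $F$ continuously differentiable. Kaczmarz methods for (1) use a few equations in each step. These can be chosen at random [SV09, WLBG22], greedily [NSL+16], or greedily within a random sample [DHN17, ZLT24]. The RGFBK method of Ding and Wang [DW25] belongs to the last class. It selects the $\beta$ largest residuals among $\alpha$ sampled ones and applies an extrapolated block step of the kind studied in [Nec19]. The case $\beta=1$ is the sampling Kaczmarz–Motzkin (SKM) method.

The analysis in [DW25] is based on the *stochastic greedy condition number* $\kappa_{\alpha,\beta}$, the largest condition number of a selectable block of the Jacobian. For $\beta\ge2$, all blocks of $\beta$ rows have full row rank and condition number one exactly when the rows are orthogonal and of equal length. In this case the bound stated there gives the factor $(1-\gamma)^2$ for every $\alpha$ and $\beta$. This cannot be correct, because a step leaves $m-\beta$ residuals unchanged. The proof needs $\|F_I'e\|\ge\sigma_{\min}(F_I')\|e\|$, which fails for blocks with fewer than $n$ rows. What, then, is the rate of a perfectly conditioned system, and how should $\alpha$, $\beta$ and $\gamma$ be matched?

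One-step estimates in the Euclidean norm cannot answer this, since greedy selection gains nothing when all residuals have the same modulus. For linear systems with unit rows, the SKM bound of [DHN17] is the randomized Kaczmarz factor $1-\sigma_{\min}^2/m$. Haddock and Ma [HM21] improve it to $1-\alpha\sigma_{\min}^2/(dm)$. Here $d\in[1,\alpha]$ is a dynamic range of the current residual, and $d=\alpha$ is not excluded. Nutini et al. [NSL+16] give a multi-step bound for the deterministic greedy rule, which exploits unequal row norms. Frommer and Szyld [FS23] bound greedy and randomized relaxation in weighted $\ell_1$ norms. Exact error exponents are known when the selection ignores the residual [AWL14]. We know of no exact rate for a rule that is both random and greedy.

In this paper we obtain three results.

- For orthonormal rows we determine the rate of every moment, and the almost sure rate, for all $m,\alpha,\beta,\gamma$ (Theorem 2.1). No other way of choosing $\beta$ of the sampled rows has a better rate.
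- The mean-square rate is stable under nonlinear perturbations whose permitted size does not depend on the dimension (Theorem 2.2).
- For $\gamma=1$, a deviation $\varepsilon$ from orthogonality takes over the role of $|1-\gamma|$ (Theorem 2.3 and Corollary 3.1). In particular, on nearly orthogonal systems SKM asymptotically attains the best case $d=1$ of [HM21] from every starting point.

For orthonormal rows, the selection counts form a version of the $(k,d)$-choice allocation process [Par12], or of the longest-connected-queue discipline [TE93]. Three ideas from that literature have counterparts below: exponential potentials [PTW15], power-type Lyapunov functions with an extreme exponent [VL10], and large-deviation exponents obtained by optimizing over the number of long queues [YSED06]. Our main new tool is Lemma 2.1, which shows that only groups of one equation or of all $m$ equations matter. It yields a sharp contraction in every $\ell_p$ quasi-norm, and the exact rate appears as $p\to0$.

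Section 2 contains the method and its convergence theory. Section 3 evaluates the rate and gives lower-bound examples, and Section 4 concludes.

*Notation:* We write $[m]=\{1,\dots,m\}$, $z_+=\max\{z,0\}$ and $\|u\|_p=(\sum_i|u_i|^p)^{1/p}$ for $p>0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For $I\subset[m]$, $u_I$ is the subvector indexed by $I$ and $P_I$ is the coordinate projection. A vector $u$ is *sorted* if $|u_1|\ge\dots\ge|u_m|$. Throughout,
$$a=\frac{\alpha}{m},\qquad b=\frac{\beta}{m},\qquad \theta=|1-\gamma|,\qquad D_I=\mathrm{Id}-\gamma P_I,\qquad \rho=\max\{1-a(1-\theta^2),\ \theta^{2b}\}.$$
Note that $1-\theta^2=\gamma(2-\gamma)$. We often use the concavity inequality
$$1-e^{-\lambda z}\ge\lambda(1-e^{-z}),\qquad z\ge0,\quad 0\le\lambda\le1. \tag{2}$$

## 2. The RGFBK method and its convergence rate

We study the method with residual weights. The denominator of the step is squared, as in the proofs of [DW25].

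**Algorithm 1** (RGFBK). Given $x_0$, integers $1\le\beta\le\alpha\le m$ and $\gamma\in(0,2)$, repeat for $k=0,1,\dots$:

1. Put $r=r_k=F(x_k)$ and draw a uniform $\alpha$-subset $J$ of $[m]$, independently of the past.
2. Let $I$ consist of the $\beta$ indices in $J$ with the largest $|r_i|$, breaking ties by index.
3. If $r_I=0$, put $x_{k+1}=x_k$. Otherwise put
$$x_{k+1}=x_k-t\,F'(x_k)^TP_Ir,\qquad t=\frac{\gamma\|r_I\|^2}{\|F'(x_k)^TP_Ir\|^2}.$$

The iterates do not change if $F$ is multiplied by a nonzero constant. When analyzing one step, we relabel the equations so that $r$ is sorted. *In all one-step statements, $I$ is therefore the set of the $\beta$ smallest elements of $J$.*

We work with the following class of systems.

**Assumption 2.1.** The set $\Omega$ is open and convex, $0\le\varepsilon\le1/2$, and $F'$ is $L$-Lipschitz on $\Omega$. For all $x\in\Omega$,
$$\|F'(x)F'(x)^T-\mathrm{Id}\|\le\varepsilon,\qquad L\|F(x)\|\le\varepsilon .$$

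We call such a system *$\varepsilon$-orthogonal*. It satisfies $\kappa_{\alpha,\beta}^2\le(1+\varepsilon)/(1-\varepsilon)$. Let $\tau$ be the first $k$ with $x_k\notin\Omega$. For a linear system we take $\Omega=\mathbb R^n$ and $L=0$, so that $\tau=\infty$.

We begin with two lemmas on the selection rule.

**Lemma 2.1.** *Let $j\in[m]$ and $X_j=|I\cap[j]|/j$. For every convex nonincreasing $f:[0,1]\to\mathbb R$,*
$$\mathbb E f(X_j)\le\max\{(1-a)f(0)+af(1),\ f(b)\}.$$

*Proof.* Put $H=|J\cap[j]|$ and $\mu=bj$, so that $X_j=\min\{H,\beta\}/j$ and $\mu\le\min\{j,\beta\}$. If $\alpha=m$, then $X_j\ge b$ and the claim is clear. Let $\alpha<m$, and define
$$U_+=\mathbb E(\min\{H,\beta\}-\mu)_+,\qquad U_-=\mathbb E(\mu-H)_+,\qquad Q=\frac{a(1-b)}{b(1-a)}\ge1 .$$
We first prove
$$U_+\ge QU_-. \tag{3}$$

We may assume $U_->0$. Then the least possible value $h_0=(\alpha-m+j)_+$ of $H$ is less than $\mu$. Let $H'$ be the number of elements of $[j]$ in a uniform $\beta$-subset of $[m]$. Its largest possible value is $h_1=\min\{j,\beta\}$. Its mean is $\mu$, so $\mathbb E(H'-\mu)_+=\mathbb E(\mu-H')_+$.

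Both $H$ and $H'$ take each integer value in $[h_0,h_1]$ with positive probability. On this range the ratio $\varphi(h)=\mathbb P(H=h)/\mathbb P(H'=h)$ is proportional to $\binom{m-j}{\alpha-h}/\binom{m-j}{\beta-h}$. For $h_0\le h<h_1$ put $i=j-h-1\ge0$. Then $m-\alpha-i\ge1$, and
$$\frac{\varphi(h+1)}{\varphi(h)}=\frac{\alpha-h}{\beta-h}\cdot\frac{m-\beta-i}{m-\alpha-i}\ge\frac{\alpha}{\beta}\cdot\frac{m-\beta}{m-\alpha}=Q .$$
Let $h_*=\lfloor\mu\rfloor\in[h_0,h_1]$. We have $\varphi(h)\le\varphi(h_*)$ for $h\le h_*$, and $\varphi(h)\ge Q\varphi(h_*)$ for $h>h_*$. Hence
$$U_-\le\varphi(h_*)\,\mathbb E(\mu-H')_+,\qquad U_+\ge Q\varphi(h_*)\,\mathbb E(H'-\mu)_+ ,$$
which proves (3).

Next, $(\mu-H)_+\le\mu(1-H/j)$ and $\mathbb EH=aj$. Thus $U_-=\lambda\mu(1-a)$ for some $\lambda\in[0,1]$. Together with (3), this gives
$$\mathbb E(b-X_j)_+=\lambda b(1-a),\qquad \mathbb E(X_j-b)_+\ge\lambda a(1-b).$$
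By convexity, $f$ lies below its chords on $[0,b]$ and $[b,1]$:
$$f(z)\le f(b)+\frac{f(0)-f(b)}{b}(b-z)_+-\frac{f(b)-f(1)}{1-b}(z-b)_+ .$$
Since $f(b)\ge f(1)$, taking expectations yields
$$\mathbb Ef(X_j)\le(1-\lambda)f(b)+\lambda\big[(1-a)f(0)+af(1)\big].\qquad\square$$

**Lemma 2.2.** *Let $0<p\le s$. For every sorted $r$,*
$$\mathbb E\|D_Ir\|_p^s\le\rho_{p,s}\|r\|_p^s,\qquad \rho_{p,s}=\max\big\{1-a+a\theta^s,\ (1-b+b\theta^p)^{s/p}\big\}.$$
*The constant $\rho_{p,s}$ is the best possible.*

*Proof.* Let $r\ne0$. Put $w_i=|r_i|^p/\|r\|_p^p$, $w_{m+1}=0$ and $q_j=j(w_j-w_{j+1})$. The $q_j$ are nonnegative and sum to one, and $\sum_{i\in I}w_i=\sum_jq_jX_j$. The function $f(z)=(1-(1-\theta^p)z)^{s/p}$ is convex and nonincreasing on $[0,1]$. Therefore
$$\frac{\|D_Ir\|_p^s}{\|r\|_p^s}=f\Big(\sum_jq_jX_j\Big)\le\sum_jq_jf(X_j),$$
and Lemma 2.1 gives the bound. The two terms of $\rho_{p,s}$ are attained at $r=(1,0,\dots,0)^T$ and $r=(1,\dots,1)^T$. $\square$

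For $p=s=2$, the best one-step factor is $1-b\gamma(2-\gamma)$, which does not involve $\alpha$. The effect of greedy selection becomes visible as $p$ decreases.

**Theorem 2.1.** *Let $F(x)=Ax-y$ with $AA^T=\mathrm{Id}$, and suppose that $r_0$ has no zero entry. Then, for every $s>0$,*
$$\lim_{k\to\infty}\big(\mathbb E\|r_k\|^s\big)^{1/k}=\max\{1-a+a\theta^s,\ \theta^{sb}\}. \tag{4}$$
*In particular, the mean-square rate is $\rho$. Moreover, $\|r_k\|^{1/k}\to\theta^b$ almost surely.*

*The upper bounds in these statements hold for every $r_0$. The lower bounds hold for every rule that selects $\beta$ indices from $J$.*

*Proof.* Here $r_{k+1}=D_Ir_k$. For $0<p\le\min\{s,2\}$ we have $\|r\|\le\|r\|_p\le m^{1/p-1/2}\|r\|$. Lemma 2.2 therefore gives
$$\mathbb E\|r_k\|^s\le m^{s/p-s/2}\rho_{p,s}^k\|r_0\|^s .$$
As $p\to0$, $(1-b+b\theta^p)^{s/p}\to\theta^{sb}$, also when $\theta=0$. Letting first $k\to\infty$ and then $p\to0$ proves the upper bound in (4).

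An entry of the residual changes only when its index is sampled, and its modulus is then multiplied by $1$ or $\theta$. The samples are independent, so
$$\mathbb E\|r_k\|^s\ge(1-a+a\theta^s)^k\max_i|r_{0,i}|^s .$$
Also, each step multiplies exactly $\beta$ moduli by $\theta$. Hence, on every path,
$$\|r_k\|\ge\Big(\prod_i|r_{k,i}|\Big)^{1/m}=\theta^{bk}\Big(\prod_i|r_{0,i}|\Big)^{1/m}. \tag{5}$$
Neither estimate uses the greedy rule, and together they complete the proof of (4).

Finally, let $z>\theta^b$. As $s\to0$, $(1-a+a\theta^s)^{1/s}\to\theta^a\le\theta^b$. Thus the right side of (4) is less than $z^s$ for some $s>0$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|r_k\|\le z^k$ for all large $k$. The matching lower bound is (5). $\square$

The two terms of $\rho$ describe two obstructions. One equation may remain unsampled, or all $m$ equations may compete for the $\beta$ places in the block. Theorem 2.1 says that there is no third obstruction.

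We now turn to nonlinear systems. A norm estimate of the perturbation would give an error of order $\varepsilon\sqrt a$ per step, which overwhelms the gain when $a$ is small. The next lemma gives the required order $\varepsilon a$.

**Lemma 2.3.** *Let $F$ be $\varepsilon$-orthogonal, let $x\in\Omega$ with $r=F(x)\neq0$ sorted, and let $x^+$ be the next iterate. There is a random vector $\xi$ such that $F(x^+)=D_Ir+\xi$ whenever $x^+\in\Omega$. For every fixed $v\in\mathbb R^m$ it satisfies*
$$\mathbb E\|\xi\|^2\le144\,a\varepsilon^2\|r\|^2,\qquad \mathbb E|\langle D_Iv,\xi\rangle|\le36\,a\varepsilon\|v\|\|r\| .$$

*Proof.* Put $\xi=0$ if $r_I=0$. Otherwise write $F'(x)F'(x)^T=\mathrm{Id}+\Delta$. Since $\gamma/(1+\varepsilon)\le t\le\gamma/(1-\varepsilon)$, we have
$$t\le4,\qquad|t-\gamma|\le4\varepsilon,\qquad\|x^+-x\|^2=\gamma t\|r_I\|^2\le8\|r_I\|^2 .$$
Let $z=F(x^+)-F(x)-F'(x)(x^+-x)$ if $x^+\in\Omega$, and $z=0$ otherwise. Then $\|z\|\le4L\|r_I\|^2\le4\varepsilon\|r_I\|^2/\|r\|$. The vector
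$$\xi=(\gamma-t)P_Ir-t\Delta P_Ir+z$$
satisfies the stated identity, and $\|\xi\|\le12\varepsilon\|r_I\|$. From $\langle D_Iv,\xi\rangle=\langle v,\xi\rangle-\gamma\langle P_Iv,\xi\rangle$ and the symmetry of $\Delta$ we obtain
$$|\langle D_Iv,\xi\rangle|\le28\varepsilon\|v_I\|\|r_I\|+4\|(\Delta v)_I\|\|r_I\|+4\varepsilon\|v\|\frac{\|r_I\|^2}{\|r\|}.$$
For every fixed $w$ we have $\mathbb E\|w_I\|^2\le\mathbb E\|w_J\|^2=a\|w\|^2$. Both estimates now follow from the Cauchy–Schwarz inequality. $\square$

To use this estimate, we regularize a Lyapunov function of the orthogonal iteration by taking its Moreau envelope [Mor65].

**Lemma 2.4.** *Let $0<\delta\le1/4$, $0<c\le a$ and $M\ge1$. Let $W:\mathbb R^m\to\mathbb R$ be continuous and invariant under permutations and sign changes of the entries. Suppose that*

- *(W1) $W(0)=0$ and $W(u)\ge\|u\|^2$ for all $u$;*
- *(W2) $W(r)\le(1+\delta)W(u)+M\|r-u\|^2$ for all $r,u$;*
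- *(W3) $\mathbb EW(D_Iu)\le(1-c)W(u)$ for all sorted $u$.*

*If $F$ is $\varepsilon$-orthogonal and $\varepsilon\sqrt M\le\delta c/(288a)$, then for every $x_0\in\Omega$,*
$$\mathbb E\big[\|r_k\|^2\mathbf 1_{\{\tau>k\}}\big]\le2M\big(1-(1-3\delta)c\big)^k\|r_0\|^2 .$$

*Proof.* Define
$$V(r)=\min_u\{W(u)+2M\|r-u\|^2\}.$$
The minimum is attained, $V$ has the same invariances as $W$, and $V(r)\le W(r)\le M\|r\|^2$.

Let $r$ be sorted. By the rearrangement inequality, there is a sorted minimizer $u$. Put $v=r-u$. Then
$$W(u)+2M\|v\|^2=V(r)\le W(r)\le(1+\delta)W(u)+M\|v\|^2,$$
so $M\|v\|^2\le\delta W(u)$. It follows that
$$W(u)\ge(1-2\delta)V(r),\qquad\|r\|^2\le W(r)\le2V(r),\qquad\|v\|\|r\|\le V(r)/\sqrt M .$$

Use $D_Iu$ as a trial vector in the definition of $V(D_Ir+\xi)$. Since $\|D_Iv\|\le\|v\|$, (W3) and Lemma 2.3 give
$$\begin{aligned}
\mathbb EV(D_Ir+\xi)&\le\mathbb EW(D_Iu)+2M\,\mathbb E\|D_Iv+\xi\|^2\\
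&\le V(r)-cW(u)+144Ma\varepsilon\|v\|\|r\|+288Ma\varepsilon^2\|r\|^2\\
&\le\big(1-(1-2\delta)c+144a\varepsilon\sqrt M+576a\varepsilon^2M\big)V(r).
\end{aligned}$$
Because $\varepsilon\sqrt M\le1/4$, the last two terms in the bracket sum to at most $288a\varepsilon\sqrt M\le\delta c$. Hence $Z_k=V(r_k)\mathbf 1_{\{\tau>k\}}$ satisfies
$$\mathbb E[Z_{k+1}\mid x_0,\dots,x_k]\le(1-(1-3\delta)c)Z_k. \tag{6}$$
Iterating (6) and using $\|r\|^2/2\le V(r)\le M\|r\|^2$ completes the proof. $\square$

**Theorem 2.2.** *Let $\gamma\in(0,2)$, $\Lambda\ge1$ and $\delta\in(0,1/5)$. There are $\varepsilon>0$ and $C$, depending only on $\gamma,\Lambda,\delta$, with the following property. For all $m,n,\alpha,\beta$ with $\alpha/\beta\le\Lambda$, every $\varepsilon$-orthogonal system and every $x_0\in\Omega$,*
$$\mathbb E\big[\|r_k\|^2\mathbf 1_{\{\tau>k\}}\big]\le C\big(1-(1-5\delta)(1-\rho)\big)^k\|r_0\|^2 . \tag{7}$$
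*Conversely, every $\varepsilon$-orthogonal linear system satisfies, for every $x_0$,*
$$\mathbb E\|r_k\|^2\ge\big(1-a\gamma(2-\gamma)-72a\varepsilon\big)_+^k\,\|r_0\|^2 . \tag{8}$$

*Proof.* Put $g=1-\rho$. Since $\theta^{2b}\le1-b+b\theta^2$,
$$b(1-\theta^2)\le g\le a(1-\theta^2)\le\Lambda g. \tag{9}$$

We first choose $p\in(0,1]$ depending only on $\gamma,\Lambda,\delta$. With $S_p=2(1-\theta^p)/p$ we have $(1-b+b\theta^p)^{2/p}\le e^{-bS_p}$.

- If $\theta>0$, choose $p$ so small that $S_p\ge2(1-\delta)\log(1/\theta)$. By (2), $1-e^{-bS_p}\ge(1-\delta)(1-\theta^{2b})$.
- If $\theta=0$, choose $p$ so small that $S_p\ge\Lambda\log(1/\delta)$. By (2), $1-e^{-bS_p}\ge1-\delta^a\ge(1-\delta)a$.

In both cases $\rho_{p,2}\le1-(1-\delta)g$. By Lemma 2.2, the function $N(u)=m^{1-2/p}\|u\|_p^2$ satisfies, for sorted $u$,
$$\mathbb EN(D_Iu)\le(1-(1-\delta)g)N(u). \tag{10}$$

Next we estimate the Euclidean norm. Given $i\in J$, the mean of $|J\cap[i-1]|$ is at most $(i-1)a$. By Markov's inequality,
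$$\mathbb P(i\in I)\ge a\big(1-\Lambda(i-1)/m\big),$$
and this is at least $(1-\delta)a$ for $i\le\delta m/\Lambda$. For the remaining indices, the bound $|u_i|^p\le\|u\|_p^p/i$ gives
$$\sum_{i>\delta m/\Lambda}u_i^2\le(\Lambda/\delta)^{2/p}N(u).$$
Put $B=(\Lambda/\delta)^{1+2/p}$. Using (9), we obtain
$$\mathbb E\|D_Iu\|^2=\|u\|^2-(1-\theta^2)\sum_i\mathbb P(i\in I)u_i^2\le(1-(1-\delta)g)\|u\|^2+\delta gBN(u). \tag{11}$$
By (10) and (11), the function $W(u)=\|u\|^2+BN(u)$ satisfies (W3) with $c=(1-2\delta)g$. It clearly satisfies (W1).

For (W2), note that $N^{p/2}$ is subadditive because $p\le1$, and that $N(v)\le\|v\|^2$ by the power mean inequality. Hence
$$N(r)\le\big(N(u)^{p/2}+\|r-u\|^p\big)^{2/p}\le(1+\delta)N(u)+C'\|r-u\|^2,$$
where $C'$ depends only on $p$ and $\delta$. Thus (W2) holds with $M=1+1/\delta+BC'$.

By (9), $(1-2\delta)(1-\theta^2)/\Lambda\le c/a\le1$. Lemma 2.4 therefore applies with an $\varepsilon$ depending only on $\gamma,\Lambda,\delta$, and it gives (7).

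Finally, $\mathbb P(i\in I)\le a$ for every $i$. Lemma 2.3 with $v=r$ then gives
$$\mathbb E\|D_Ir+\xi\|^2\ge(1-a(1-\theta^2)-72a\varepsilon)\|r\|^2,$$
and (8) follows by iteration. $\square$

For $\gamma=1$, a different Lyapunov function makes the dependence on $\varepsilon$ explicit.

**Theorem 2.3.** *Let $\gamma=1$, $0<\delta<1/4$ and $\varepsilon>0$, and suppose that $(\alpha/\beta)\,\varepsilon^\delta\le10^{-3}\delta^{3/2}$. For every $\varepsilon$-orthogonal system and every $x_0\in\Omega$,*
$$\mathbb E\big[\|r_k\|^2\mathbf 1_{\{\tau>k\}}\big]\le\frac{4}{\delta\varepsilon^2}\Big(1-(1-4\delta)\min\{a,\ 1-\varepsilon^{2b}\}\Big)^k\|r_0\|^2 .$$

*Proof.* Put $\sigma=2(1-\delta)\log(1/\varepsilon)$, which is at least $1$. Define
$$W(u)=\min_\pi\sum_ie^{\sigma\pi(i)/m}u_i^2,$$
where $\pi$ runs over the permutations of $[m]$. For sorted $u$, the identity permutation is optimal. Condition (W1) is clear. Evaluating the sum for $r$ at a permutation optimal for $u$ gives (W2) with $M=2e^\sigma/\delta$.

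Let $u$ be sorted. Since $\gamma=1$, the entries of $D_Iu$ indexed by $I$ vanish. We bound $W(D_Iu)$ by moving these entries to the end and keeping the others in order. Put $Y_i=|J\cap[i-1]|$. There are three cases for the term $e^{\sigma i/m}u_i^2$.

- If $Y_i\ge\beta$, the entry advances by $\beta$ places, so the term is multiplied by $e^{-\sigma b}$.
- If $Y_i<\beta$ and $i\in J$, the term vanishes.
- If $Y_i<\beta$ and $i\notin J$, the term does not increase.

The probability $\mathbb P(i\in J\mid Y_i)=(\alpha-Y_i)/(m-i+1)$ decreases with $Y_i$ and has mean $a$. Therefore $\mathbb P(Y_i<\beta,\ i\in J)\ge a\,\mathbb P(Y_i<\beta)$. The expected multiplier is thus at most
$$e^{-\sigma b}\,\mathbb P(Y_i\ge\beta)+(1-a)\,\mathbb P(Y_i<\beta).$$
Hence (W3) holds with $c=\min\{a,1-e^{-\sigma b}\}$.

By (2), $c\ge b/2$ and $c\ge(1-\delta)\min\{a,1-\varepsilon^{2b}\}$. Moreover,
$$\varepsilon\sqrt M=\sqrt{2/\delta}\;\varepsilon^\delta\le\frac{\delta\beta}{576\alpha}\le\frac{\delta c}{288a}.$$
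The result follows from Lemma 2.4. $\square$

The exit time $\tau$ causes no difficulty near a root $x_*$. Suppose that $F'$ is Lipschitz near $x_*$ and that $\|F'(x_*)F'(x_*)^T-\mathrm{Id}\|<\varepsilon$. Then Assumption 2.1 holds on a ball $\Omega$ of small radius $R$ centered at $x_*$.

The tangential cone condition of [DW25] implies $\|r_I-F_I'(x)(x-x_*)\|\le\eta\|r_I\|$. Under this condition,
$$\|x^+-x_*\|^2\le\|x-x_*\|^2-t\,(2(1-\eta)-\gamma)\|r_I\|^2,$$
so $\tau=\infty$ whenever $\gamma\le2(1-\eta)$.

If $m=n$, the cone condition can be dropped. For small $R$ we have $\|x-x_*\|\le2\|F(x)\|$ and $\|x^+-x\|\le3\|F(x)\|$ on $\Omega$. An exit therefore requires $\|r_k\|\ge R/5$ for some $k<\tau$. The maximal inequality for the supermartingale in (6) gives $\mathbb P(\tau<\infty)\le50M\|r_0\|^2/R^2$.

## 3. Examples

The numbers in this section are evaluations of the formulas above, not simulations.

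**Example 3.1.** The critical block size.

Let the rows be orthonormal and $\gamma\ne1$. The two terms of $\rho$ are equal at
$$\beta_*=m\,\frac{\log\big(1-\frac{\alpha}{m}\gamma(2-\gamma)\big)}{2\log|1-\gamma|}\le\alpha .$$
For $\beta\le\beta_*$, enlarging the sample does not improve the rate. For $\beta\ge\beta_*$, enlarging the block does not improve it. Table 1 compares $\rho$ with the best Euclidean one-step factor, using the default values of $\alpha$ and $\gamma$ in [DW25].

**Table 1.** Rates for $\alpha=0.75m$ and $\gamma=1.2$. IT is the corresponding number of iterations per decimal digit of the root-mean-square residual.

| $\beta/\alpha$ | one-step factor | IT | exact rate $\rho$ | IT |
|---|---|---|---|---|
| 0.25 | 0.820 | 23.2 | 0.547 | 7.6 |
| 0.50 | 0.640 | 10.3 | 0.299 | 3.8 |
| 0.75 | 0.460 | 5.9 | 0.280 | 3.6 |
| 1.00 | 0.280 | 3.6 | 0.280 | 3.6 |

For these parameters $\beta_*\approx0.53\alpha$, and [DW25] uses $\beta=0.5\alpha$. For $\alpha=0.6m$ we get $\beta_*\approx0.44\alpha$, and the best choice reported there is $\beta=0.4\alpha$. Their test problems are not nearly orthogonal, so this agreement is only suggestive.

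**Example 3.2.** Weakly coupled groups of equations.

Let $\gamma=1$, $0<\varepsilon\le1/2$, $1\le\ell<m$ and $\nu=\lfloor m/(\ell+1)\rfloor$. Let $G$ be block diagonal with $\nu$ blocks of order $\ell+1$, completed by an identity block. Each of the $\nu$ blocks has diagonal entries $1$ and off-diagonal entries $-\varepsilon/\ell$. Then $\|G-\mathrm{Id}\|=\varepsilon$, so $F(x)=G^{1/2}x$ is $\varepsilon$-orthogonal. The residual evolves by $r^+=r-tGP_Ir$. We start it at zero on the identity block.

(i) Let $\ell=1$ and let $\beta$ be arbitrary. Start with the residual $(1,0)$ on every pair. As long as each pair has exactly one nonzero residual, we have $t=1$. A selected nonzero residual $r_i$ then becomes zero, and its partner becomes $\varepsilon r_i$, so this property persists. In $k$ steps, some pair is updated at most $\beta k/\nu$ times. Hence, on every path,
$$\|r_k\|\ge\varepsilon^{\beta k/\lfloor m/2\rfloor}. \tag{12}$$

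(ii) Let $\beta=1$ and let $\ell$ be arbitrary. Start with all residuals in the $\nu$ blocks equal to one. Selecting $i$ sets $r_i$ to zero and adds $\varepsilon r_i/\ell$ to the other $\ell$ entries of its block. All entries therefore remain nonnegative.

After at most $\ell$ selections in a block, its largest entry is at least $\varepsilon/\ell$ times the previous maximum. Indeed, if the maximal entry is not selected, it does not decrease. If it is selected, it raises $\ell$ other entries to at least that level, and at most $\ell-1$ of them are selected afterwards. In $k$ steps, some block receives at most $k/\nu$ selections. Hence, on every path,
$$\|r_k\|\ge(\varepsilon/\ell)^{\lceil k/(\nu\ell)\rceil}. \tag{13}$$

These examples show how sharp Theorem 2.3 is. Let $\rho_*$ be the supremum of $\limsup_k(\mathbb E\|r_k\|^2)^{1/k}$ over all $\varepsilon$-orthogonal linear systems with $m$ equations and all starting points.

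**Corollary 3.1.** *Let $\gamma=1$, $\varepsilon\to0$, $m\to\infty$ and $\alpha/\beta=\varepsilon^{-o(1)}$. Then*
$$1-o(1)\le\frac{1-\rho_*}{\min\{a,\ 1-\varepsilon^{2b}\}}\le2+o(1).$$
*For $\beta=1$ the ratio tends to one. If also $\log(1/\varepsilon)=o(m)$, the worst-case rate of SKM is*
$$\rho_*=1-(1+o(1))\,\frac{\min\{\alpha,\ 2\log(1/\varepsilon)\}}{m}.$$

*Proof.* For each fixed $\delta$, the hypothesis of Theorem 2.3 eventually holds. Letting $\delta\to0$ gives the lower bound.

Theorem 2.1 gives $1-\rho_*\le a$. By (12) and (2),
$$1-\rho_*\le1-\varepsilon^{(4+o(1))b}\le(2+o(1))(1-\varepsilon^{2b}).$$
For $\beta=1$, use (13) with $\ell=\lfloor\min\{\sqrt m,\log(1/\varepsilon)\}\rfloor$. Then $\nu\ell=(1-o(1))m$ and $\log(\ell/\varepsilon)=(1+o(1))\log(1/\varepsilon)$. Hence $1-\rho_*\le(1+o(1))(1-\varepsilon^{2/m})$.

The last claim follows because $1-\varepsilon^{2/m}\sim2\log(1/\varepsilon)/m$ when $\log(1/\varepsilon)=o(m)$. $\square$

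On the same class, randomized Kaczmarz ($\alpha=1$) has rate $1-(1+o(1))/m$. The speed-up of SKM is thus linear in the sample size until it saturates at $2\log(1/\varepsilon)$. The class includes strongly underdetermined random systems: a matrix with independent $N(0,1/n)$ entries and $n\gg m$ has $\varepsilon=O(\sqrt{m/n})$ with high probability [Ver18].

## 4. Concluding remarks

We have determined the exact rate of the RGFBK method for orthonormal rows. It is the larger of a sampling term and a block term, and the point at which they meet gives a rule for matching $\alpha$, $\beta$ and $\gamma$. The rate is stable under nonlinear perturbations, uniformly in the dimension. For SKM, this yields the sharp worst-case gain of greedy sampling on nearly orthogonal systems.

The results concern Jacobians with nearly orthonormal rows. They do not cover overdetermined systems, and the admissible values of $\varepsilon$ given by our proofs are small. We have not closed the factor of two in Corollary 3.1 for $\beta>1$, nor removed the restriction on $\alpha/\beta$ in the stability theorems.
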